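\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\hx}{\widehat{x}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\title{A short proof of the optimality conditions\\ in convex multiobjective SIP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short common proof of the theorems of Goberna and Kanzi that characterize weak efficient, efficient and isolated efficient solutions of convex multiobjective semi-infinite programs. The main observation is that their hypotheses for efficiency already put the origin in the interior of the Karush--Kuhn--Tucker set. Positive multipliers then come from one line of algebra, and the same separation step handles isolated efficiency. The gap function characterizations follow, two of them without any qualification. One auxiliary inclusion of the original paper is false as printed; we give counterexamples and prove it with the missing hypothesis restored.
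\end{abstract}

\section{Introduction}

Consider the convex multiobjective semi-infinite programming (MOSIP) problem
\[
(P)\qquad \text{minimize } f(x):=(f_1(x),\dots,f_p(x))\ \text{ subject to } g_t(x)\le 0,\ t\in T.
\]
Here $f_i:\R^n\to\R$, $i\in I:=\{1,\dots,p\}$, are convex, $T$ is any set, and $g_t:\R^n\to\R\cup\{+\infty\}$ are proper, convex and lower semicontinuous. We write $S$ for the feasible set and fix $\hx\in S$. The problem is \emph{continuous} if $T$ is a compact Hausdorff space and $(t,x)\mapsto g_t(x)$ is finite and continuous.

The main result of Goberna and Kanzi \cite{GK} is the characterization of three types of solutions of $(P)$ by Karush--Kuhn--Tucker (KKT) conditions. Its substance lies in three necessity theorems, which we number as in the arXiv version.

\begin{itemize}
\item The point $\hx$ is \emph{weak efficient} if no $x\in S$ has $f_i(x)<f_i(\hx)$ for all $i$. This case is \cite[Theorem 2]{GK}.
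\item It is \emph{efficient} if no $x\in S$ has $f_i(x)\le f_i(\hx)$ for all $i$ and $f(x)\ne f(\hx)$. This case is \cite[Theorem 6]{GK}.
\item It is \emph{isolated efficient} if, for some $\nu>0$,
\begin{equation}\label{growth}
\max_{i\in I}\{f_i(x)-f_i(\hx)\}\ge\nu\|x-\hx\|,\quad\forall x\in S.
\end{equation}
This case is \cite[Theorem 9]{GK}. Note that \eqref{growth} with $\nu=0$ is weak efficiency.
\end{itemize}

We reprove these theorems, their converses and their gap function forms from textbook convexity. The diagram of qualifications and the characterization by linear functionals \cite[Theorems 1 and 5]{GK} are separate results, neither used nor reproved here. One statement cannot be proved as printed: part $(i)$ of \cite[Theorem 9]{GK} omits uniformity assumptions of the result of \cite{MN} on which it rests, and is false without them (Example \ref{ex:pm}). We prove it under those assumptions. Everything else is obtained under the original hypotheses or weaker ones.

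For weak efficiency, our proof is a shortened form of the original separation argument. The real savings are in the other two cases. For efficiency, \cite{GK} uses proper separation and the formula for the relative interior of the convex hull of a union. For isolated efficiency, it uses an optimality condition for differences of convex functions, the subdifferential of a maximum, and the normal cone theorems of \cite{MN}. We replace all of these by one supporting hyperplane, the same in both cases (Lemma \ref{sep}$(ii)$). This also gives a stronger conclusion: under the hypotheses of \cite[Theorem 6]{GK}, an efficient solution is isolated efficient.

The closest earlier works, and the ideas taken from them, are the following.

\begin{itemize}
\item \cite{Maeda} obtains positive multipliers in the differentiable case through the sets $Q^i$ used below. Nonsmooth MOSIP versions appear in \cite{Kanzi} and \cite{Tung}, and continuous convex problems are treated in \cite{GGT}.
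\item \cite{ZSK} and \cite[Corollary 3.2]{RS2} characterize robust efficiency by the absence of nonzero tangent directions of non-ascent or, dually, by a positive spanning property. Lemma \ref{sep}$(ii)$ is a form of this duality. Passing from positive spanning to a strictly positive linear relation is a classical device; see \cite{Davis}.
\item \cite{CY} and \cite{RS1} study isolated efficiency in nonsmooth MOSIP, the latter also through gap functions and weaker qualifications. We claim no priority for the weakened hypotheses below. The contribution of this note is the proof.
\item \cite[Proposition 3.7 and Theorem 4.2]{MN} contain the estimate and the inclusion in Proposition \ref{cq}$(ii)$.
\end{itemize}

Section 2 sets up the notation, the qualifications and the lemmas. Sections 3, 4 and 5 treat weak efficiency, efficiency and isolated efficiency, respectively.

\section{Data qualifications}

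We write $x'y$ for the scalar product, $\B$ for the closed unit ball, and $\Delta$ for the set of $\lambda\in\R^p_+$ with $\sum_i\lambda_i=1$. For $M\subseteq\R^n$, $\cone M$ is the smallest convex cone containing $M\cup\{0\}$, and
\[
M^0:=\{d\mid \xi'd\le0,\ \forall\xi\in M\},\qquad M^-:=\{d\mid \xi'd<0,\ \forall\xi\in M\}.
\]
The \emph{contingent cone} $C(M)$ at $\hx$ consists of those $d$ for which $\hx+s_kd_k\in M$ for some $s_k\downarrow0$ and $d_k\to d$. The \emph{normal cone} to $S$ at $\hx$ is $N:=(S-\hx)^0$.

Only the following standard facts are used; see \cite[Theorems 10.4 and 23.4]{Roc} and \cite[Sections III.4 and III.5]{HL}.

\begin{itemize}
\item[(a)] A convex $h:\R^n\to\R$ is locally Lipschitz, $\partial h(\hx)$ is nonempty, compact and convex, and $h'(\hx;d)=\max\{\xi'd\mid\xi\in\partial h(\hx)\}$.
\item[(b)] Let $A\subseteq\R^n$ be nonempty and convex. If $w\notin\overline A$, some $d$ satisfies $a'd<w'd$ for all $a\in A$. If $0\notin\inte A$, some $d\ne0$ satisfies $a'd\le0$ for all $a\in A$.
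\item[(c)] $M^{00}=\overline{\cone}\,M$ and $C(S)=\overline{\cone}(S-\hx)$. Hence $N$ and $C(S)$ are polar to each other.
\end{itemize}

We use the sets of \cite{GK}, dropping the argument $\hx$:
\begin{gather*}
T_\varepsilon:=\{t\in T\mid g_t(\hx)\ge-\varepsilon\}\quad(\varepsilon\ge0),\\
Q^i:=\{x\in S\mid f_l(x)\le f_l(\hx),\ \forall l\ne i\},\\
F:=\bigcup_{i\in I}\partial f_i(\hx),\quad F_*:=\conv F,\qquad
G:=\bigcup_{t\in T_0}\partial g_t(\hx),\quad G_*:=\cone G.
\end{gather*}
Put $\Xi:=\prod_i\partial f_i(\hx)$. Subdifferentials being convex, $F_*$ is the compact set of sums $\sum_i\lambda_i\xi_i$ with $(\xi,\lambda)\in\Xi\times\Delta$. Likewise, $G_*$ is the set of finite sums $\sum_t\beta_t\zeta_t$ with $t\in T_0$, $\beta_t\ge0$ and $\zeta_t\in\partial g_t(\hx)$. For such $\zeta_t$ and $x\in S$ we have $\zeta_t'(x-\hx)\le g_t(x)\le0$, so
\begin{equation}\label{GN}
G_*\subseteq N.
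\end{equation}
We also put
\[
\varphi(d):=\max_{i\in I}f_i'(\hx;d)=\max_{\xi\in F_*}\xi'd,
\]
so that $F^0=\{\varphi\le0\}$ and $F^-=\{\varphi<0\}$. The \emph{gap function} at $\hx$ is
\[
\vartheta(\hx,\xi,\lambda):=\sup_{y\in S}\sum_{i\in I}\lambda_i\xi_i'(\hx-y),
\]
and $\xi-w$ stands for $(\xi_1-w,\dots,\xi_p-w)$.

The constraint, data and objective qualifications (CQ, DQ, OQ) at $\hx$ are:

\begin{itemize}
\item \emph{Mangasarian--Fromovitz} (MFCQ): $G^-\ne\emptyset$.
\item \emph{Perturbed Mangasarian--Fromovitz} (PMFCQ): there are $x_*\in\R^n$ and $c,\varepsilon_0>0$ with $\zeta'x_*\le-c$ for all $t\in T_{\varepsilon_0}$ and $\zeta\in\partial g_t(\hx)$.
\item \emph{Local Farkas--Minkowski} (LFMCQ): $G_*=N$.
\item \emph{Closed cone} (CCCQ): $G_*$ is closed.
\item \emph{Abadie} (ACQ): $G^0\subseteq C(S)$.
\item \emph{Weak Abadie} (WADQ, written WACQ in \cite[Theorem 2]{GK}): $F^-\cap G^0\subseteq C(S)$.
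\item \emph{Extended Abadie} (EADQ): $F^0\cap G^0\subseteq\bigcap_iC(Q^i)$.
\item \emph{Maeda} (MOQ): $F^0\subseteq\{0\}\cup\bigcup_i(\partial f_i(\hx))^-$.
\end{itemize}
In \cite{GK}, MFCQ and the three Abadie conditions also require $G\neq\emptyset$. We do not need this.

\begin{lemma}[Tangent directions]\label{tan}
$(i)$ If \eqref{growth} holds with $\nu\ge0$, then $\varphi(d)\ge\nu\|d\|$ for all $d\in C(S)$.

$(ii)$ If $\hx$ is efficient, then $f_i'(\hx;d)\ge0$ for all $i\in I$ and $d\in C(Q^i)$.
\end{lemma}

\begin{proof}
Let $x_k=\hx+s_kd_k$ with $s_k\downarrow0$ and $d_k\to d$. As $f_i$ is locally Lipschitz, $(f_i(x_k)-f_i(\hx))/s_k\to f_i'(\hx;d)$. For $(i)$, take $x_k\in S$ and divide \eqref{growth} at $x_k$ by $s_k$. For $(ii)$, take $x_k\in Q^i$; efficiency then forces $f_i(x_k)\ge f_i(\hx)$.
\end{proof}

\begin{lemma}[Separation]\label{sep}
Let $K\subseteq\R^n$ be a convex cone containing $0$.

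$(i)$ If $\nu\ge0$ and $\varphi(d)\ge\nu\|d\|$ on $K^0$, then $\nu\B\subseteq F_*+\overline K$.

$(ii)$ If $\varphi>0$ on $K^0\setminus\{0\}$, then $0\in\inte(F_*+K)$.
\end{lemma}

\begin{proof}
$(i)$ The convex set $F_*+\overline K$ is closed because $F_*$ is compact. For $w$ outside it, (b) gives $d$ with $(\xi+\zeta)'d<w'd$ for all $\xi\in F_*$ and $\zeta\in K$. Scaling $\zeta$ shows that $d\in K^0$. Taking $\zeta=0$ then gives $\nu\|d\|\le\varphi(d)<w'd$, so $\|w\|>\nu$.

$(ii)$ Otherwise, (b) gives $d\ne0$ with $(\xi+\zeta)'d\le0$ for all such $\xi$ and $\zeta$. As before, $d\in K^0$ and $\varphi(d)\le0$, a contradiction.
\end{proof}

The next lemma supplies the converses and the gap function statements.

\begin{lemma}[Normal cone]\label{nor}
$(i)$ Let $(\xi,\lambda)\in\Xi\times\Delta$ and $w\in\R^n$. Then $\vartheta(\hx,\xi-w,\lambda)=0$ if and only if $w\in\sum_i\lambda_i\xi_i+N$, and in that case
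\begin{equation}\label{suff}
\sum_{i\in I}\lambda_i\big(f_i(x)-f_i(\hx)\big)\ge w'(x-\hx),\quad\forall x\in S.
\end{equation}

$(ii)$ For $\nu\ge0$, \eqref{growth} holds if and only if $\nu\B\subseteq F_*+N$.
\end{lemma}

\begin{proof}
$(i)$ Both conditions say that $\sum_i\lambda_i\xi_i'(x-\hx)\ge w'(x-\hx)$ on $S$. The subgradient inequality turns this into \eqref{suff}.

$(ii)$ Necessity follows from Lemmas \ref{tan}$(i)$ and \ref{sep}$(i)$ with $K=N$. For sufficiency, given $x\in S\setminus\{\hx\}$, apply \eqref{suff} with $w=\nu(x-\hx)/\|x-\hx\|$.
\end{proof}

The last preliminary is needed only in Section 5. It involves the following assumption from \cite{MN}.
\begin{itemize}
\item[(U)] The $g_t$ are differentiable at $\hx$, the set $\{\nabla g_t(\hx)\mid t\in T\}$ is bounded, and
$\sup_{t\in T}|g_t(\hx+u)-g_t(\hx)-\nabla g_t(\hx)'u|=o(\|u\|)$ as $u\to0$.
\end{itemize}
For differentiable constraints, put $G_\varepsilon:=\{\nabla g_t(\hx)\mid t\in T_\varepsilon\}$.

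\begin{proposition}[Mangasarian--Fromovitz conditions]\label{cq}
$(i)$ If $(P)$ is continuous, MFCQ implies ACQ.

$(ii)$ Under {\rm(U)} and PMFCQ, $N\subseteq\overline{\cone}\,G_\varepsilon$ for all $\varepsilon>0$.
\end{proposition}

\begin{proof}
$(i)$ Let $d\in G^0$, $x_*\in G^-$, $\delta>0$ and $v:=d+\delta x_*\in G^-$. The open sets $U_s:=\{t\mid g_t(\hx+sv)<0\}$, $s>0$, increase as $s$ decreases, because $g_t$ is convex and $g_t(\hx)\le0$. They cover $T$: for each $t$, either $g_t(\hx)<0$, or $t\in T_0$ and $g_t'(\hx;v)<0$ by (a). By compactness some $U_s$ equals $T$, so $v\in C(S)$. Letting $\delta\downarrow0$ gives $d\in C(S)$.

$(ii)$ Take $x_*,c,\varepsilon_0$ from PMFCQ. Since $G_\varepsilon$ increases with $\varepsilon$, we may assume $\varepsilon\le\varepsilon_0$. Let $d\in G_\varepsilon^0$, $\delta>0$ and $v:=d+\delta x_*$. By (U), uniformly in $t$ as $s\downarrow0$,
\[
g_t(\hx+sv)\le
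\begin{cases}
-s\delta c+o(s),& t\in T_\varepsilon,\\
-\varepsilon+O(s),& t\notin T_\varepsilon.
\end{cases}
\]
So $v\in C(S)$. Letting $\delta\downarrow0$ gives $G_\varepsilon^0\subseteq C(S)$, and we take polars.
\end{proof}

\section{Optimality conditions for weak efficiency}

The \emph{weak KKT condition} at $\hx$ is $0\in F_*+G_*$, that is,
\begin{equation}\label{kkt}
0=\sum_{i\in I}\lambda_i\xi_i+\zeta\quad\text{for some }(\xi,\lambda)\in\Xi\times\Delta\text{ and }\zeta\in G_*.
\end{equation}
This section recovers \cite[Theorems 2--4 and Corollary 1]{GK}.

\begin{theorem}[Necessity of the weak KKT condition]\label{wn}
If $\hx$ is weak efficient and WADQ holds, then $0\in F_*+\overline{G_*}$. If CCCQ holds too, so does the weak KKT condition.
\end{theorem}

\begin{proof}
A vector $d\in G^0$ with $\varphi(d)<0$ would lie in $C(S)$ by WADQ, contrary to Lemma \ref{tan}$(i)$. So Lemma \ref{sep}$(i)$ applies with $K=G_*$ and $\nu=0$.
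\end{proof}

\begin{theorem}[Sufficiency of the weak KKT condition]\label{ws}
The weak KKT condition implies that $\hx$ is weak efficient. Under LFMCQ the two are equivalent.
\end{theorem}

\begin{proof}
By Lemma \ref{nor}$(ii)$, weak efficiency means $0\in F_*+N$. Now use \eqref{GN}, which is an equality under LFMCQ.
\end{proof}

The LFMCQ assumed in \cite[Theorem 4]{GK} can be omitted.

\begin{theorem}[Weak efficiency via the gap function]
The point $\hx$ is weak efficient if and only if $\vartheta(\hx,\xi,\lambda)=0$ for some $(\xi,\lambda)\in\Xi\times\Delta$.
\end{theorem}

\begin{proof}
By Lemma \ref{nor}, both statements mean $0\in F_*+N$.
\end{proof}

\section{Optimality conditions for efficiency}

The \emph{strong KKT condition} at $\hx$ is \eqref{kkt} with all $\lambda_i>0$. This section recovers \cite[Theorems 6--8]{GK}.

\begin{theorem}[Necessity of the strong KKT condition]\label{sn}
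If $\hx$ is efficient and EADQ and MOQ hold, then $0\in\inte(F_*+G_*)$ and the strong KKT condition holds.
\end{theorem}

\begin{proof}
Suppose that $0\ne d\in G^0$ and $\varphi(d)\le0$. Then MOQ gives $i$ with $f_i'(\hx;d)<0$, while EADQ gives $d\in C(Q^i)$, contrary to Lemma \ref{tan}$(ii)$. Hence $0\in\inte(F_*+G_*)$ by Lemma \ref{sep}$(ii)$.

Pick any $\eta\in\Xi$. For small $\varepsilon>0$ we can therefore write $-\varepsilon\sum_i\eta_i=\sum_i\lambda_i\xi_i+\zeta$ with $(\xi,\lambda)\in\Xi\times\Delta$ and $\zeta\in G_*$. Thus
\[
0=\sum_{i\in I}(\lambda_i+\varepsilon)\,\frac{\lambda_i\xi_i+\varepsilon\eta_i}{\lambda_i+\varepsilon}+\zeta.
\]
The $i$th fraction lies in the convex set $\partial f_i(\hx)$. Divide by $1+p\varepsilon$.
\end{proof}

\begin{theorem}[Sufficiency of the strong KKT and gap conditions]\label{ss}
Each of the following statements implies the next, and all three are equivalent under EADQ and MOQ.

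$(i)$ The strong KKT condition holds at $\hx$.

$(ii)$ $\vartheta(\hx,\xi,\lambda)=0$ for some $(\xi,\lambda)\in\Xi\times\Delta$ with all $\lambda_i>0$.

$(iii)$ The point $\hx$ is efficient.
\end{theorem}

\begin{proof}
Use Lemma \ref{nor}$(i)$ with $w=0$. By \eqref{GN}, $(i)$ implies $(ii)$. Under $(ii)$, inequality \eqref{suff} says that $\hx$ minimizes $\sum_i\lambda_if_i$ on $S$, which gives $(iii)$ because the weights are positive. Theorem \ref{sn} closes the cycle.
\end{proof}

We have used MOQ as it is defined in \cite{GK}. In \cite[Proposition 1]{GK} it is said to be equivalent to $\operatorname{span}F=\R^n$. For nonsmooth objectives the latter condition is weaker, and it does not suffice in Theorem \ref{sn}.

\begin{example}
Let $n=p=2$, $f_1(x)=\|x\|+x_2$, $f_2(x)=x_1$, $g_t\equiv0$ and $\hx=0$. The set $\{f_1\le0\}$ is the ray $R:=\{0\}\times(-\infty,0]$, on which $f$ vanishes, so $\hx$ is efficient. EADQ holds because $F^0=R=Q^2\subseteq Q^1$. The disc $\partial f_1(0)=(0,1)+\mathbb{B}_2$ spans $\R^2$. However, the strong KKT condition would put $(-\lambda_2/\lambda_1,0)$ in this disc, which meets the horizontal axis only at the origin.
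\end{example}

\section{Optimality conditions for isolated efficiency}

The \emph{perturbed KKT condition} at $\hx$ is $0\in\inte(F_*+G_*)$. This section recovers \cite[Theorems 9--11]{GK}, with the correction announced in Section 1. Part $(ii)$ below does not need the differentiability assumed in \cite{GK}.

\begin{theorem}[Necessity of the perturbed KKT condition]\label{pn}
Let $\hx$ be isolated efficient with constant $\nu>0$.

$(i)$ Under {\rm(U)} and PMFCQ,
\begin{equation}\label{pm}
\nu\B\subseteq F_*+\bigcap_{\varepsilon>0}\overline{\cone}\,G_\varepsilon.
\end{equation}

$(ii)$ The perturbed KKT condition holds under ACQ. In particular, it holds if $(P)$ is continuous and MFCQ holds.
\end{theorem}

\begin{proof}
$(i)$ Combine Lemma \ref{nor}$(ii)$ with Proposition \ref{cq}$(ii)$.

$(ii)$ By ACQ and Lemma \ref{tan}$(i)$, $\varphi>0$ on $G^0\setminus\{0\}$, so Lemma \ref{sep}$(ii)$ applies with $K=G_*$. The last assertion follows from Proposition \ref{cq}$(i)$.
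\end{proof}

\begin{theorem}[Sufficiency of the perturbed KKT condition]\label{ps}
The perturbed KKT condition implies that $\hx$ is isolated efficient.
\end{theorem}

\begin{proof}
For some $\nu>0$ we have $\nu\B\subseteq F_*+G_*\subseteq F_*+N$. Apply Lemma \ref{nor}$(ii)$.
\end{proof}

Since isolated efficient solutions are efficient, Theorems \ref{sn}, \ref{ss} and \ref{ps} give the following.

\begin{corollary}
Under EADQ and MOQ, efficiency, isolated efficiency, the strong KKT condition and the perturbed KKT condition are all equivalent at $\hx$.
\end{corollary}

The next result is \cite[Theorem 11]{GK} without its assumptions of continuity, differentiability and MFCQ.

\begin{theorem}[Isolated efficiency via the gap function]
The point $\hx$ is isolated efficient with constant $\nu>0$ if and only if, for each $w\in\nu\B$, there is $(\xi,\lambda)\in\Xi\times\Delta$ with $\vartheta(\hx,\xi-w,\lambda)=0$.
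\end{theorem}

\begin{proof}
By Lemma \ref{nor}, both statements mean $\nu\B\subseteq F_*+N$.
\end{proof}

In \cite[Theorem 9$(i)$]{GK}, inclusion \eqref{pm} is asserted under PMFCQ whenever each $g_t$ is continuously differentiable around $\hx$. This is false, and neither the uniformity nor the boundedness in (U) can simply be dropped.

\begin{example}\label{ex:pm}
Let $n=1$, $f_1(x)=f_2(x)=x$, $T=\{0,1,2,\dots\}$ and $\hx=0$. Consider the two systems
\[
\text{(A)}\ \ g_t(x)=x+tx^2;\qquad
\text{(B)}\ \ g_0(x)=x,\quad g_t(x)=-tx-1\ \ (t\ge1).
\]
In both, the constraints are convex polynomials and $S=\{0\}$, so $\hx$ is isolated efficient with every constant $\nu>0$. In both, $G_\varepsilon=\{1\}$ for $0<\varepsilon<1$, so PMFCQ holds with $x_*=-1$. Yet the right-hand side of \eqref{pm} is $[1,+\infty)$, which does not contain $0$. System (A) violates only the uniform remainder estimate in (U), and system (B) violates only the boundedness of the gradients.
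\end{example}

\end{document}
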